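# The Price of Learning Eigenvectors under Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of $n\times n$ density matrices. Koolen, Kotłowski and Warmuth (2011) showed that under the log loss this problem has the same leading-order regret as predicting letters from an alphabet of size $n$, so that eigenvectors are learned for free. We determine whether this "free matrix lunch" extends to other proper losses. It does not. For every rotation-invariant proper loss with continuous entropy, the coefficient of $\log T$ in the minimax regret grows by a factor of at most $n-1$ when letters are replaced by matrices. For every $n\ge3$ there are polynomial losses for which it grows by a factor arbitrarily close to $\lfloor n/2\rfloor+1$ or more. For losses generated by a trace function the factor is at most 2 in every dimension. Our upper bounds adapt a coupling argument from the theory of gradient-based meta-learning.

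## 1 Introduction

In *sequential probability forecasting* an agent repeatedly announces a distribution over $n$ letters, observes a letter, and competes with the best distribution in hindsight. The matrix version of the problem, which arises in online PCA and quantum information, replaces letters by dyads $uu^*$ of unit vectors and distributions by density matrices. The agent must then learn an eigenbasis as well as a spectrum, and the number of parameters grows from about $n$ to about $n^2$.

Koolen et al. (2011) found that the extra parameters can cost nothing. Given outcomes $\theta_1,\dots,\theta_{t-1}$, consider the smoothed average

$$\phi_t=\frac{\frac12I+\sum_{s<t}\theta_s}{\frac n2+t-1}.\tag{1}$$

Under the loss $-\operatorname{tr}(\theta_t\log\phi_t)$, its worst-case regret is $\frac{n-1}2\log T+O(1)$, exactly as for letters. Their work leaves open whether this is a fact about the logarithm or about proper losses in general. Is the matrix regret always within a dimension-free factor of the classical one, and if not, how large can the factor be?

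In this work we answer the question using an idea of Khodak, Balcan and Talwalkar (2019). They learn an initialization for a sequence of tasks by treating the Bregman divergence to each task's optimum as an online loss. The leader in such a game is the running average, whichever divergence is used, and its regret is nonnegative. Adding a second divergence therefore leaves the algorithm unchanged and can only increase its regret. They use this *coupling* to add strong convexity. We use it to complete an arbitrary loss to a multiple of the log loss.

Our results are as follows:

- **An upper bound for all losses.** If a loss has classical regret $\frac c2\log T$ to leading order, then forecaster (1) has matrix regret at most $\frac{(n-1)c}2\log T+O(1)$. No smoothness is assumed.
- **A lower bound within a factor of two.** We construct polynomial losses with classical regret at most $\frac12\log T+O(1)$ whose matrix regret is larger by a factor approaching $\lfloor n/2\rfloor+1$. The worst-case price of eigenvectors is thus $\Theta(n)$, and it is exactly $n-1$ for $n\le4$.
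- **A dimension-free bound for trace losses.** If the loss is generated by $\operatorname{tr}f(\theta)$, the price is at most 2. It is exactly 1 for a class that includes the Tsallis losses between the log and Brier losses.
- **A bound at every horizon.** For all losses, including those with polynomial regret, the two minimax regrets differ by a factor of $O(n\log T)$.

### 1.1 Related Work

**Matrix Online Learning:** The closest work is that of Koolen et al. (2011). They also conjecture exact equality of the two minimax values under the log loss, a separate question that we do not address. For linear losses, matrix algorithms match the standard bounds for experts (Warmuth & Kuzmin, 2008), including comparator-dependent ones (Gong et al., 2025). Quadratic games have been solved exactly (Koolen et al., 2014). Each of these results concerns one loss, whereas we compare the two games over all proper losses. Regret of order $n^2\log T$ is known for the loss $-\log\operatorname{tr}(\theta\phi)$ (Li & Tseng, 2026; Senge, 2026). That loss is not affine in the outcome and lies outside our setting.

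**Proper Losses:** Proper losses correspond to Bregman divergences (Savage, 1971), also for density matrices (Frongillo, 2022). Curvature relative to the log loss is known to characterize mixability (van Erven et al., 2012). Here we derive a bound on that curvature from the minimax regret alone. Work on U-calibration seeks one classical forecaster for many losses (Luo et al., 2024; Fichtl et al., 2026), and arXiv:2612.25866 comes within a factor of order $n\log T$ of the minimax regret of each. Those results bound the cost of not knowing the loss. In our lower bound the loss is known, and the cost comes from the eigenvectors.

**Learning Bregman Divergences:** The optimality of the average is due to Banerjee et al. (2005), and regret identities for smoothed averages go back to Azoury & Warmuth (2001). Our coupling lemma is a variant of Lemmas B.1 and B.2 of Khodak et al. (2019).

## 2 Classical & Matrix Forecasting

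> **Algorithm 1:** The smoothed average, with prior weight $b>0$.
>
> For $t=1,\dots,T$:
> 1. Predict $\phi_t=\big(\frac bnI+\sum_{s<t}\theta_s\big)/(b+t-1)$.
> 2. Observe $\theta_t$ and suffer the Bregman divergence $\mathcal B_F(\theta_t\|\phi_t)$.

All of our matrix upper bounds rest on Algorithm 1, which recovers (1) when $b=n/2$. We first define the two games and the quantity that compares them, and then bound that quantity from both sides.

### 2.1 Proper Losses as Bregman Games

Up to a term that depends only on the outcome, a proper loss is the gap between a convex function $F$, its negative entropy, and a supporting hyperplane at the forecast. It is convenient to let the agent choose the hyperplane directly.

**Definition 2.1.** Let $F$ be continuous and convex on a finite-dimensional compact convex set $\Theta$. At each time $t$ the agent picks an affine function $w_t\le F$, the adversary picks $\theta_t\in\Theta$, and the agent loses $F(\theta_t)-w_t(\theta_t)$. With $\bar\theta_T=\frac1T\sum_t\theta_t$, the **regret** against the best fixed choice is

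$$\mathbf R_T(F)=TF(\bar\theta_T)-\sum_{t=1}^Tw_t(\theta_t).$$

We write $V_T^\Theta(F)$ for its minimax value.

When $w_t$ is the tangent at $\phi_t$, the loss is $\mathcal B_F(\theta_t\|\phi_t)$. Other affine minorants give no advantage, since each can be raised until it supports $F$.

**Setting 2.1.** Let $n\ge2$. Let $\Delta\subset\mathbb R^n$ be the probability simplex and $\mathcal D$ the set of real, or of complex, $n\times n$ density matrices. A **generator** is a continuous, convex, permutation-invariant $F:\Delta\to\mathbb R$. We extend it to $\mathcal D$ by evaluating it on eigenvalues.

These extensions are exactly the continuous convex functions on $\mathcal D$ that are invariant under orthonormal changes of basis (Theorem A.1). Restricting the adversary to letters or to dyads does not change the values (Claim A.1). The log loss is generated by $R(x)=\sum_ix_i\log x_i$.

### 2.2 The Price of Eigenvectors

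**Definition 2.2.** The **rate** of a generator on $\Theta\in\{\Delta,\mathcal D\}$ and the **price of eigenvectors** are

$$r_\Theta(F)=\limsup_{T\to\infty}\frac{2V_T^\Theta(F)}{\log T},\qquad\kappa_n=\sup_{F:\ 0<r_\Delta(F)<\infty}\frac{r_{\mathcal D}(F)}{r_\Delta(F)}.$$

The adversary can always play diagonal matrices, so $V_T^\Delta\le V_T^{\mathcal D}$ and $\kappa_n\ge1$. For the log loss both rates equal $n-1$.

**Theorem 2.1.** *In Setting 2.1, suppose $r_\Delta(F)<\infty$. Then on every sequence in $\mathcal D$, Algorithm 1 with $b=n/2$ satisfies*

$$\mathbf R_T(F)\le r_\Delta(F)\left(\frac{n-1}2\log T+\frac n2\right).$$

*In particular, $r_{\mathcal D}(F)\le(n-1)\,r_\Delta(F)$.*

*Proof Sketch.* Let $c=r_\Delta(F)$. An adversary that keeps its running average near a point $x$ shows that the Hessian of $F$ at $x$, measured against the Hessian of $R$, has trace at most $c$. Its largest eigenvalue is then also at most $c$, so $cR-F$ is convex. Convexity passes from spectra to matrices. The regret of Algorithm 1 is linear in the generator and nonnegative for convex generators, so

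$$\mathbf R_T(F)\le\mathbf R_T(F)+\mathbf R_T(cR-F)=c\,\mathbf R_T(R).\qquad\square$$

**Remark 2.1.** The forecaster does not depend on $F$. Thus one matrix algorithm has logarithmic regret for every loss that admits logarithmic regret on letters.

Bounding an eigenvalue by a trace seems wasteful. It is tight only if $F$ curves in a single direction, while the log loss pays for $n-1$ directions. Our main result shows that the loss of a factor of order $n$ is nevertheless unavoidable.

**Theorem 2.2.** *For every $n\ge3$ and $\varepsilon\in(0,1)$ there is a strongly convex polynomial generator $F$ such that*

$$V_T^\Delta(F)\le\frac12\log T+O(1)\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{2V_T^{\mathcal D}(F)}{\log T}\ge(1-\varepsilon)\left(\left\lfloor\frac n2\right\rfloor+1\right).$$

*Proof Sketch.* The classical rate depends only on second derivatives of $F$, taken at one point at a time. Rotating eigenvectors $i$ and $j$ instead exposes the divided difference $(\partial_iF-\partial_jF)/(x_i-x_j)$, which averages curvature over the whole gap between the two eigenvalues.

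We arrange the eigenvalues in pairs whose gaps have widely separated scales. At the scale of the $k$th gap, almost all the curvature of $F$ lies along the $k$th pair. The classical adversary finds at most one unit of curvature at any point. The matrix adversary collects almost one unit from every pair at once, and one more from the diagonal. $\square$

**Corollary 2.1.** *We have $\kappa_2=1$, $\kappa_3=2$ and $\kappa_4=3$. For all $n\ge3$,*

$$\lfloor n/2\rfloor+1\le\kappa_n\le n-1.$$

The matrix lunch is therefore free to leading order for all proper losses only in dimension two. In higher dimensions the worst case agrees with the parameter count of $n^2$ against $n$. Full proofs are in Appendix B.

## 3 Provable Guarantees for Trace Losses and Finite Horizons

The loss in Theorem 2.2 relies on interactions between eigenvalues, and rates are uninformative when the regret grows faster than $\log T$. We now treat losses without such interactions, and then arbitrary horizons.

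### 3.1 Trace Losses

**Theorem 3.1.** *Let $F(x)=\sum_if(x_i)$ with $f$ continuous and convex on $[0,1]$. Then $r_{\mathcal D}(F)\le2\,r_\Delta(F)$. If moreover $f\in C^2(0,1)$ and $g(x)=x(1-x)f''(x)$ is concave, then*

$$r_{\mathcal D}(F)=r_\Delta(F)=n\,g(1/n).$$

For example, the Tsallis generator $f(x)=x^q/(q(q-1))$ with $1<q\le2$ has $g(x)=x^{q-1}(1-x)$, which is concave. Both of its rates equal $(n-1)n^{1-q}$. The proof couples $F$ to two generators, $\operatorname{tr}\theta\log\theta$ and $\operatorname{tr}(I-\theta)\log(I-\theta)$.

### 3.2 Finite Horizons

**Theorem 3.2.** *In Setting 2.1, for every $T\ge1$,*

$$V_T^{\mathcal D}(F)\le160\,n\,(1+\log T)\,V_T^\Delta(F).$$

Hence eigenvectors never change the polynomial exponent of the regret in $T$. The proof replaces $F$ by a nearby generator that can be coupled to $R$, with a multiplier proportional to $V_T^\Delta(F)$.

## 4 Conclusion

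We have shown that the free matrix lunch fails for general proper losses, that its worst-case price is linear in the dimension, and that it survives up to a factor of two for trace losses. Three quantitative questions remain. We have not determined $\kappa_n$ exactly for $n\ge5$. Our lower bound is asymptotic in $T$, and we have not estimated the horizon at which it takes effect. Finally, we do not know whether the logarithm in Theorem 3.2 is needed.

## A Background and Results for Bregman Games

Interiors and derivatives are taken relative to the affine hull. We view the Hessian as a quadratic form, so $\nabla^2F(x)[z]$ is the second derivative along $z$. For $x\in\Delta$ and a quadratic form $Q$ on $Z=\{z\in\mathbb R^n:\sum_iz_i=0\}$, define

$$v(x,Q)=\sum_{i=1}^nx_i\,Q[e_i-x].$$

### A.1 Spectral Functions

We use two published facts.

**Theorem A.1** (Davis, 1957; Lewis, 1996). *A continuous permutation-invariant function on $\Delta$ is convex if and only if its extension to $\mathcal D$ is convex.*

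**Theorem A.2** (see Lewis & Sendov, 2001). *Let $x$ be an interior point of $\Delta$ with distinct coordinates, and let $F$ be permutation-invariant and $C^2$ near $x$. Then its extension is $C^2$ near $\operatorname{diag}(x)$. Its second derivative there along a traceless Hermitian $\Xi$ is*

$$\nabla^2F(x)[(\Xi_{ii})_i]+2\sum_{i<j}|\Xi_{ij}|^2\,\frac{\langle\nabla F(x),e_i-e_j\rangle}{x_i-x_j}.$$

### A.2 The Minimax Value

**Claim A.1.** *Let $F,G$ be continuous and convex on $\Theta$, and write $V_T=V_T^\Theta$.*

- *(a) For any finitely supported random sequence in $\Theta$ with conditional means $m_t=\mathbb E[\theta_t\mid\theta_1,\dots,\theta_{t-1}]$, we have $V_T(F)\ge\mathbb E[TF(\bar\theta_T)-\sum_tF(m_t)]$.*
- *(b) $0\le V_T(F)\le V_{T+1}(F)$.*
- *(c) $V_T(\alpha F+\gamma G)\le\alpha V_T(F)+\gamma V_T(G)$ for $\alpha,\gamma\ge0$.*
- *(d) If $G-a\le F\le G+a'$, then $V_T(F)\le V_T(G)+T(a+a')$.*
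- *(e) Restricting outcomes to extreme points of $\Theta$ does not change $V_T(F)$.*

*Proof.* For (a), any strategy has $\mathbb Ew_t(\theta_t)=\mathbb Ew_t(m_t)\le\mathbb EF(m_t)$.

For (b), constant outcomes give nonnegative regret. Appending the outcome $\bar\theta_T$ changes the regret by $F(\bar\theta_T)-w_{T+1}(\bar\theta_T)\ge0$.

For (c), play the corresponding combination of strategies for $F$ and $G$. For (d), subtract $a$ from a strategy for $G$.

For (e), the value is computed by $U_T(S)=TF(S/T)$ and $U_{t-1}(S)=\inf_{w\le F}\sup_\theta\,[U_t(S+\theta)-w(\theta)]$. If $U_t$ is convex, the supremum may be taken over extreme points. The supremum is also jointly convex in $(S,w)$, so $U_{t-1}$ is convex. $\square$

The next lemma localizes the shrinking-average adversary that Abernethy et al. (2009) use for the quadratic loss.

**Lemma A.1.** *Let $F$ be continuous and convex on $\Theta$, and $C^2$ near an interior point $x$. Let $\theta\in\Theta$ be finitely supported with mean $x$, and put $q=\mathbb E\,\nabla^2F(x)[\theta-x]$. Then $\liminf_T2V_T^\Theta(F)/\log T\ge q$.*

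*Proof.* Assume $q>0$ and fix $0<\varepsilon<\min\{1,q\}$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\theta-x$. Choose $\rho>0$ so that for all $y$ within $2\rho$ of $x$ and all $\xi$ in the support,

$$y+(1-\varepsilon)\xi\in\Theta\qquad\text{and}\qquad\nabla^2F(y)[\xi]\ge\nabla^2F(x)[\xi]-\varepsilon.$$

The first condition can be met because $y+(1-\varepsilon)\xi=(1-\varepsilon)(x+\xi)+\varepsilon\big(x+\frac{y-x}\varepsilon\big)$.

For $a>0$ let $m_t=(ax+\sum_{s<t}\theta_s)/(a+t-1)$. The adversary plays $\theta_t=m_t+(1-\varepsilon)\xi_t$ if $\|m_t-x\|\le\rho$, and $\theta_t=m_t$ otherwise. Then $m_t$ is the conditional mean of $\theta_t$, and it is a martingale with increments $(\theta_t-m_t)/(a+t)$.

If $D$ is the diameter of $\Theta$, the increments have norm at most $D/a$, and $\mathbb E\|m_t-x\|^2\le D^2/a$. Choose $a$ so large that $D/a\le\rho$ and $\mathbb P(\|m_t-x\|>\rho)\le\varepsilon$ for all $t$. Taylor's theorem gives

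$$\mathbb EF(m_{t+1})-\mathbb EF(m_t)\ge\frac{(1-\varepsilon)^3(q-\varepsilon)}{2(a+t)^2}.$$

By convexity, $T\,\mathbb EF(\bar\theta_T)\ge(a+T)\,\mathbb EF(m_{T+1})-aF(x)\ge T\,\mathbb EF(m_{T+1})$. Claim A.1(a) now yields

$$V_T^\Theta(F)\ge\sum_{t=1}^Tt\,\big(\mathbb EF(m_{t+1})-\mathbb EF(m_t)\big)\ge\frac{(1-\varepsilon)^3(q-\varepsilon)}2\log T-O(1).$$

Let $\varepsilon\to0$. $\square$

**Lemma A.2.** *If $F$ is a polynomial that is strongly convex on $\Delta$, then $V_T^\Delta(F)\le\frac c2\log T+O(1)$, where $c=\max_{x\in\Delta}v(x,\nabla^2F(x))$.*

*Proof.* Let $F$ be $\alpha$-strongly convex. Play any minorant at $t=1$. For $t\ge2$ put $x=\bar\theta_{t-1}$ and $d_i=\nabla^2F(x)[e_i-x]$, and play

$$w_t(\theta)=F(x)+\Big\langle\nabla F(x)+\frac d{2t},\,\theta-x\Big\rangle-\frac{\|d\|^2}{8\alpha t^2}.$$

This is a minorant of $F$ because $\frac1{2t}\langle d,z\rangle-\frac{\|d\|^2}{8\alpha t^2}\le\frac\alpha2\|z\|^2$ for all $z$.

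In round $t$ the regret increases by $tF\big(x+\frac{\theta_t-x}t\big)-(t-1)F(x)-w_t(\theta_t)$. This is convex in $\theta_t$, so it is largest at a vertex $e_i$. By Taylor's theorem its value there is

$$\frac{d_i}{2t}-\frac{d_i-\langle d,x\rangle}{2t}+O(t^{-2})=\frac{v(x,\nabla^2F(x))}{2t}+O(t^{-2}),$$

uniformly in $x$. Sum over $t$. $\square$

### A.3 The Smoothed Average

**Lemma A.3** (coupling). *Let $F$ and $G-F$ be continuous and convex on $\mathcal D$, with $G$ differentiable in the interior. Then $F$ is differentiable in the interior, and Algorithm 1 satisfies $\mathbf R_T(F)\le\mathbf R_T(G)$ on every sequence.*

*Proof.* At an interior point the subdifferentials of $F$ and $H=G-F$ sum to a singleton, so both are singletons. The predictions $\phi_t$ are interior and do not depend on the generator. Hence $\mathbf R_T(G)=\mathbf R_T(F)+\mathbf R_T(H)$, and it suffices to show $\mathbf R_T(H)\ge0$.

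Let $w_t$ be the tangent to $H$ at $\phi_t$. Since it is affine,

$$w_t(\theta_t)=(b+t)\,w_t(\phi_{t+1})-(b+t-1)H(\phi_t)\le(b+t)H(\phi_{t+1})-(b+t-1)H(\phi_t).$$

Summing and using convexity gives $\sum_tw_t(\theta_t)\le(b+T)H(\phi_{T+1})-bH(\phi_1)\le TH(\bar\theta_T)$. $\square$

The first bound below is due to Koolen et al. (2011), up to the additive constant. We give a proof that covers both.

**Lemma A.4.** *Let $R'(\theta)=\operatorname{tr}(I-\theta)\log(I-\theta)$. There is a constant $C_n$ such that on every sequence in $\mathcal D$, Algorithm 1 satisfies*

$$\mathbf R_T(R)\le\frac{n-1}2\log T+\frac n2\quad\text{for }b=\frac n2,\qquad\mathbf R_T(R')\le\frac12\log T+C_n\quad\text{for }b=\frac n{2(n-1)}.$$

*Proof.* We first show that for $M\succ0$ and $0\preceq Y\preceq I$,

$$\log\det(M+Y)-\log\det M\ge\operatorname{tr}\big(Y\log(I+M^{-1})\big).$$

The left side is concave in $Y$ and the right side is linear, so it suffices to consider projections $Y=UU^*$ with $U^*U=I$. The left side is then $\log\det\big(U^*(I+M^{-1})U\big)$. Choose $U$ so that this matrix is diagonal, and apply Jensen's inequality to each diagonal entry.

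For $A\succ0$, sum the inequality over $M=A+jI$ with $j=0,\dots,N$. The right sides telescope. Gauss's formula $\log\Gamma(s)=\lim_N[\log N!+s\log N-\sum_{j=0}^N\log(s+j)]$ then gives

$$\operatorname{tr}\log\Gamma(A+Y)-\operatorname{tr}\log\Gamma(A)\le\operatorname{tr}(Y\log A).\tag{2}$$

For $R$ let $Y_t=\theta_t$ and $k=1$. For $R'$ let $Y_t=I-\theta_t$ and $k=n-1$. In both cases $\operatorname{tr}Y_t=k$ and $b=n/(2k)$. With $A_t=\frac12I+\sum_{s\le t}Y_s$, the tangent at $\phi_t$ satisfies

$$w_t(\theta_t)=\operatorname{tr}(Y_t\log A_{t-1})-k\log(b+t-1).$$

Let $s_1,\dots,s_n$ be the eigenvalues of $\sum_tY_t$, which sum to $kT$. By (2) the regret is at most

$$\sum_i\left(s_i\log\frac{s_i}T-\log\frac{\Gamma(s_i+\frac12)}{\Gamma(\frac12)}\right)+k\log\frac{\Gamma(b+T)}{\Gamma(b)}\le k\left(\log\frac{\Gamma(b+T)}{\Gamma(b)}-T\log T+T\right).$$

Here we used $\log\frac{\Gamma(s+1/2)}{\Gamma(1/2)}\ge s\log s-s$, which follows by integrating the digamma inequality $(\log\Gamma)'(s+\frac12)\ge\log s$.

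By Stirling's formula the right side is $\frac{n-k}2\log T+O_n(1)$. For $k=1$ the explicit constant follows from $\Gamma(b+T)/\Gamma(b)=T!\prod_{t\le T}(1+\frac{b-1}t)$ and $\log T!\le T\log T-T+\frac12\log T+1$. $\square$

## B Proofs of Theoretical Results

### B.1 Upper Bound

We first remove any need for smoothness. Let $Y$ be a permutation-invariant random point whose density is smooth and compactly supported in the interior of $\Delta$. For $\varepsilon\in(0,1)$ define

$$F_\varepsilon(x)=\mathbb E\,F((1-\varepsilon)x+\varepsilon Y).$$

This is a generator, it is smooth on a neighborhood of $\Delta$, and it converges uniformly to $F$ as $\varepsilon\to0$.

**Lemma B.1.** *For all $x\in\Delta$, $v(x,\nabla^2F_\varepsilon(x))\le r_\Delta(F)$.*

*Proof.* For fixed $y$, the function $F^y(x)=F((1-\varepsilon)x+\varepsilon y)$ satisfies $V_T^\Delta(F^y)\le V_T^\Delta(F)$, since we can run a strategy for $F$ on the outcomes $(1-\varepsilon)\theta_t+\varepsilon y$. The function $F_\varepsilon$ is a uniform limit of finite convex combinations of the $F^y$. Claim A.1(c) and (d) therefore give $V_T^\Delta(F_\varepsilon)\le V_T^\Delta(F)$.

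For interior $x$, apply Lemma A.1 to $F_\varepsilon$ with $\theta=e_i$ with probability $x_i$. Boundary points follow by continuity. $\square$

**Proof of Theorem 2.1.** Let $c=r_\Delta(F)$. Fix an interior $x$ and let $Q=\nabla^2F_\varepsilon(x)$, so that $\sqrt Q$ is a seminorm. Every $z\in Z$ equals $\sum_iz_i(e_i-x)$. The triangle inequality, Cauchy–Schwarz and Lemma B.1 give

$$Q[z]\le\Big(\sum_i|z_i|\sqrt{Q[e_i-x]}\Big)^2\le v(x,Q)\sum_i\frac{z_i^2}{x_i}\le c\,\nabla^2R(x)[z].$$

Thus $cR-F_\varepsilon$ is convex on $\Delta$, and so is its limit $cR-F$. By Theorem A.1 it is also convex on $\mathcal D$. Apply Lemma A.3 with $G=cR$, and then Lemma A.4. $\square$

### B.2 Lower Bound

Let $\Omega$ be the set of pairs $(x,Q)$ with $x\in\Delta$, $Q$ positive definite on $Z$, and $v(x,Q)<1$. This set is relatively open, permutation-invariant, and convex in $Q$ for each fixed $x$. Call a smooth permutation-invariant function $F$ on the affine hull of $\Delta$ **admissible** if $(x,\nabla^2F(x))\in\Omega$ for every $x\in\Delta$.

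The next lemma resets the Hessian at a point without changing the gradient there. Its logarithmic cutoff is a standard device, and the statement is a simple symmetric instance of local flexibility for open differential relations (Bär & Hanke, 2022).

**Lemma B.2.** *Let $F$ be admissible and $x$ interior. Let $(x,Q)\in\Omega$, with $Q$ invariant under the permutations that fix $x$. Then there is an admissible $\tilde F$ with $\nabla\tilde F(x)=\nabla F(x)$ and $\nabla^2\tilde F(x)=Q$.*

*Proof.* Let $D=Q-\nabla^2F(x)$, which is also invariant under the permutations fixing $x$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$. For $L\ge1$ and $z\in Z$ define

$$h(z)=\tfrac12\,\chi\!\left(\frac{\log\|z\|}L\right)D[z],\qquad h(0)=0.$$

Then $h$ is smooth, equals $\frac12D[z]$ for $\|z\|\le e^{-2L}$, and vanishes for $\|z\|\ge e^{-L}$. The first and second derivatives of the cutoff factor are $O\big(\frac1{L\|z\|}\big)$ and $O\big(\frac1{L\|z\|^2}\big)$. Since $D$ is quadratic, the product rule gives

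$$\nabla^2h(z)=\chi\!\left(\frac{\log\|z\|}L\right)D+O(1/L)$$

uniformly in $z$.

Let $\tilde F(y)=F(y)+\sum_\pi h(\pi^{-1}y-x)$, where the sum contains one permutation $\pi$ for each distinct point $\pi x$. By the invariance of $D$ the choice of representatives does not matter, so $\tilde F$ is permutation-invariant. For large $L$ the summands are supported in disjoint balls, so $\tilde F$ has the stated derivatives at $x$.

Outside these balls $\tilde F=F$. On the ball around $x$, the pair $(y,\nabla^2\tilde F(y))$ is uniformly within $o(1)$, as $L\to\infty$, of the segment

$$\{(x,\,(1-s)\nabla^2F(x)+sQ):0\le s\le1\}.$$

This segment is a compact subset of $\Omega$, so the pair lies in $\Omega$ for large $L$. The other balls follow by symmetry. $\square$

**Proof of Theorem 2.2.** Let $m=\lfloor n/2\rfloor$. For a positive semidefinite form $P$ with $v(x,P)=1$, put $P^\varepsilon[z]=(1-\varepsilon)P[z]+\frac\varepsilon2\|z\|^2$. Since $v(x,\|\cdot\|^2)=1-\|x\|^2$, we have $(x,P^\varepsilon)\in\Omega$.

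*Step 1: opening the pairs.* Start from the admissible function $F(x)=\|x\|^2/4$. Choose an interior $x$ with $x_{2k-1}=x_{2k}=y_k$ for $k\le m$ and no other equal coordinates. Write $u_k=e_{2k-1}-e_{2k}$. Whenever $x_{2k-1}\ne x_{2k}$, define

$$\sigma_k(F,x)=\frac{x_{2k-1}x_{2k}}{y_k}\cdot\frac{\langle\nabla F(x),u_k\rangle}{x_{2k-1}-x_{2k}}.$$

We modify $(F,x)$ in $m$ stages, so that after stage $k$:

- $F$ is admissible, $x$ is interior, and the pair averages are still $y_1,\dots,y_m$;
- the only equal coordinates are those within pairs $k+1,\dots,m$;
- $\sigma_j(F,x)>1-\varepsilon$ for all $j\le k$.

At stage $k$ let $P[z]=(z_{2k-1}-z_{2k})^2/(2y_k)$. Then $v(x,P)=1$ and $P[u_k]=2/y_k$. The permutations fixing $x$ only swap coordinates within pairs, so they preserve $P^\varepsilon$. Use Lemma B.2 to replace $F$ by an admissible function with Hessian $P^\varepsilon$ at $x$. The gradient at $x$ is unchanged, and hence so are $\sigma_1,\dots,\sigma_{k-1}$.

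By symmetry $\langle\nabla F(x),u_k\rangle=0$, so $\langle\nabla F(x+\delta u_k),u_k\rangle=\delta P^\varepsilon[u_k]+o(\delta)$. It follows that

$$\lim_{\delta\to0}\sigma_k(F,x+\delta u_k)=\frac{y_k}2P^\varepsilon[u_k]>1-\varepsilon.$$

Replace $x$ by $x+\delta u_k$. For small enough $\delta>0$, all three conditions hold by continuity.

*Step 2: the diagonal.* All coordinates of $x$ are now distinct. Since $n\ge3$, we have $p=x_1+x_2\in(0,1)$. The form $P_0[z]=(z_1+z_2)^2/(p(1-p))$ satisfies $v(x,P_0)=1$. Apply Lemma B.2 once more to obtain $\nabla^2F(x)=P_0^\varepsilon$, leaving every $\sigma_k$ unchanged.

*Step 3: the matrix outcomes.* Define a random dyad $\theta=uu^\top$ as follows. With probability $2y_k$, take

$$u=\frac{\sqrt{x_{2k-1}}\,e_{2k-1}\pm\sqrt{x_{2k}}\,e_{2k}}{\sqrt{2y_k}}$$

with a uniformly random sign. If $n$ is odd, take $u=e_n$ with the remaining probability $x_n$. Then $\mathbb E\theta=\operatorname{diag}(x)$.

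Apply Theorem A.2 to $\Xi=\theta-\operatorname{diag}(x)$. The sum $\theta_{11}+\theta_{22}$ is Bernoulli with mean $p$, so the diagonal term has expectation at least $1-\varepsilon$. Off-diagonal entries occur only within pairs, and $2\,\mathbb E|\Xi_{2k-1,2k}|^2=x_{2k-1}x_{2k}/y_k$. The expected second derivative $q$ therefore satisfies

$$q\ge1-\varepsilon+\sum_{k=1}^m\sigma_k(F,x)>(1-\varepsilon)(m+1).\tag{3}$$

*Step 4: a polynomial generator.* Approximate $F$ by a polynomial in the $C^2$ norm on $\Delta$, and average the polynomial over permutations. A close enough approximation is admissible by compactness. It also retains $q>(1-\varepsilon)(m+1)$, because $q$ is continuous in $\nabla F(x)$ and $\nabla^2F(x)$.

Admissibility implies strong convexity on $\Delta$. Lemma A.2 now gives the classical upper bound, and Lemma A.1 on $\mathcal D$ gives the matrix lower bound. $\square$

Lemma A.1 also shows that this generator has $r_\Delta(F)>0$. Corollary 2.1 follows by letting $\varepsilon\to0$ and applying Theorem 2.1.

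### B.3 Trace Losses

**Lemma B.3.** *Let $f$ be continuous and convex on $[0,1]$ and $C^2$ on $(0,1)$. Suppose $x(1-x)f''(x)\le\alpha(1-x)+\gamma x$ on $(0,1)$. Then $\alpha,\gamma\ge0$, and $F(x)=\sum_if(x_i)$ satisfies*

$$V_T^{\mathcal D}(F)\le\big((n-1)\alpha+\gamma\big)\left(\tfrac12\log T+C_n'\right),$$

*where $C_n'$ depends only on $n$.*

*Proof.* The affine upper bound is nonnegative on $(0,1)$, so $\alpha,\gamma\ge0$. The hypothesis says $f''\le\frac\alpha x+\frac\gamma{1-x}$. Write $f=f_1+f_2$ with $f_1''=\min\{f'',\alpha/x\}$, so that $0\le f_2''\le\gamma/(1-x)$. Both parts extend continuously to $[0,1]$.

The functions $\alpha x\log x-f_1$ and $\gamma(1-x)\log(1-x)-f_2$ are convex. By Theorem A.1 and Lemma A.3 we may couple $\operatorname{tr}f_1$ to $\alpha R$ and $\operatorname{tr}f_2$ to $\gamma R'$. Bound each by Lemma A.4 with its own value of $b$, and combine the two using Claim A.1(c). $\square$

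**Proof of Theorem 3.1.** For twice differentiable $f$, with $g(x)=x(1-x)f''(x)$, direct computation gives

$$v(x,\nabla^2F(x))=\sum_ig(x_i).\tag{4}$$

Suppose first that $g$ is concave. Its supporting line at $1/n$, written as $\alpha(1-x)+\gamma x$, has $(n-1)\alpha+\gamma=ng(1/n)$. Lemma B.3 gives $r_{\mathcal D}(F)\le ng(1/n)$. Lemma A.1 at the uniform distribution gives $r_\Delta(F)\ge ng(1/n)$.

For general $f$, assume $c=r_\Delta(F)<\infty$. The generator $F_\varepsilon$ also has trace form, with the smooth function $f_\varepsilon(x)=\mathbb Ef((1-\varepsilon)x+\varepsilon Y_1)$. Define $g$ from $f_\varepsilon$. By (4) and Lemma B.1, $\sum_ig(x_i)\le c$ on $\Delta$. Since $g\ge0$, this also gives $g\le c$ on $[0,1]$.

Let $\hat g$ be the least concave majorant of $g$. There are $u,u'\in[0,1]$ and $\lambda\in[0,1)$ with

$$\lambda u+(1-\lambda)u'=1/n,\qquad\hat g(1/n)=\lambda g(u)+(1-\lambda)g(u').$$

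Put $j=\lfloor n\lambda\rfloor$ and $\tau=n\lambda-j$. The vector with $j$ entries $u$, with $n-1-j$ entries $u'$, and with one entry $\tau u+(1-\tau)u'$ lies in $\Delta$. Hence

$$n\hat g(1/n)=\big[jg(u)+(n-1-j)g(u')\big]+\big[\tau g(u)+(1-\tau)g(u')\big]\le2c.$$

Apply Lemma B.3 with a supporting line of $\hat g$ at $1/n$. This gives $V_T^{\mathcal D}(F_\varepsilon)\le2c\,(\frac12\log T+C_n')$ for every $\varepsilon$. Let $\varepsilon\to0$ using Claim A.1(d). $\square$

### B.4 Finite Horizons

Fix $T$ and let $V=V_T^\Delta(F)$. For interior $x$ write $\|z\|_x^2=\sum_iz_i^2/x_i$. We begin with Le Cam's two-point method.

**Lemma B.4.** *If $x$ is interior and $x\pm z\in\Delta$, then*

$$F(x+z)+F(x-z)-2F(x)\le32V\max\{\|z\|_x^2,1/T\}.$$

*Proof.* Assume $z\ne0$. Denote the left side by $2J$, and let $t=\min\{T,\lceil1/(8\|z\|_x^2)\rceil\}$. Draw a uniform sign, and then draw $t$ letters independently from $x+z$ or $x-z$ according to that sign. By Jensen's inequality, $\mathbb EF(\bar\theta_t)\ge F(x)+J$.

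The conditional mean at time $s$ is $m_s=x+\zeta_sz$, where $\zeta_s\in[-1,1]$ is the posterior mean of the sign. Since $\mathbb E\zeta_s=0$, convexity gives $\mathbb EF(m_s)\le F(x)+J\,\mathbb E|\zeta_s|$.

The quantity $\mathbb E|\zeta_s|$ is the total variation distance between the two laws of the first $s-1$ letters. The Hellinger affinity of a single letter is $\sum_i\sqrt{x_i^2-z_i^2}\ge1-\|z\|_x^2$. Therefore $(\mathbb E|\zeta_s|)^2\le2(s-1)\|z\|_x^2\le\frac14$. Claim A.1(a) and (b) give $V\ge tJ/2$, which implies the result. $\square$

**Proof of Theorem 3.2.** Let $o$ be the uniform distribution. By symmetry and convexity, $F$ is smallest at $o$ and largest at the vertices. A single uniformly random letter shows $\max F-\min F\le V$. Playing the constant $\min F$ thus gives $V_T^{\mathcal D}(F)\le TV$, so we may assume $V>0$ and $T>2n$.

Write $x^s=(1-s)x+so$. Choose $\eta=2^{-K}$ with integer $K\ge1$ and $n/T\le\eta<2n/T$. Every coordinate of $x^\eta$ is at least $1/T$. Set $c=129V$ and $\delta=32V/T$.

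*Step 1: moving away from the boundary.* Let $d(s)=(F(x)-F(x^s))/s$. For $\eta\le s\le\frac12$, apply Lemma B.4 at $x^s$ with $z=s(o-x)$. Here $|z_i|\le x_i^s$, so $\|z\|_{x^s}^2\le\|z\|_1\le2s$. This gives $d(s)-d(2s)\le32V$. Since $d(1)\le V$,

$$0\le F(x)-F(x^\eta)\le\eta\,(32K+1)V.\tag{5}$$

*Step 2: approximate convexity.* Let $\Phi=cR-F$, and let $\mu_1,\dots,\mu_N\in\Delta$ have all coordinates at least $1/T$. We claim that for all probability weights $a$,

$$\Psi(a):=\Phi\Big(\sum_ka_k\mu_k\Big)-\sum_ka_k\Phi(\mu_k)\le\delta.\tag{6}$$

Let $a$ maximize $\Psi$, and choose $k$ with $a_k>0$. Put $x=\sum_ja_j\mu_j$ and $z=\mu_k-x$. The function $\psi(s)=\Psi(a+s(e_k-a))$ is defined on $[0,1]$ and on a neighborhood of 0. It is maximal at 0, and $\psi(1)=0$. Define

$$\beta(s)=c\,\mathcal B_R(x+sz\|x)+\psi(0)-\psi(s).$$

This equals $F(x+sz)$ plus an affine function of $s$, and that formula extends it to all $s$ with $x+sz\in\Delta$. It is convex and has a local minimum $\beta(0)=0$, so it is nonnegative throughout.

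Take the largest $s\le1$ with $\|sz\|_x^2\le1/T$. Then $|sz_i|\le\sqrt{x_i/T}\le x_i$, so $x\pm sz\in\Delta$. By Lemma B.4,

$$\beta(s)\le\beta(s)+\beta(-s)\le\delta.$$

On the segment from $x$ to $x+sz$ the $i$th coordinate is at most $2x_i$, so $\mathcal B_R(x+sz\|x)\ge\|sz\|_x^2/4$. If $s<1$ this gives $\beta(s)\ge c/(4T)>\delta$, a contradiction. Hence $s=1$ and $\psi(0)\le\beta(1)\le\delta$, which proves (6).

*Step 3: a nearby generator.* The function $R(x)-R(x^\eta)$ is convex, as one checks by differentiating each coordinate twice. By (6), the function $cR(x)-F(x^\eta)$ therefore satisfies Jensen's inequality up to $\delta$. It thus exceeds its convex envelope $C$ by at most $\delta$. The envelope is permutation-invariant, and it is continuous because $\Delta$ is a polytope.

Let $H=cR-C$, an entropic analogue of the regularization of Lasry & Lions (1986). Then

$$F(x^\eta)\le H(x)\le F(x^\eta)+\delta.\tag{7}$$

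We check that $H$ is convex. Every affine function on $\Delta$ can be written as $c\sum_ix_i\log a_i$ with $a\in(0,\infty)^n$. Let $\mathcal A$ be the set of $a$ for which this is a minorant of $cR(x)-F(x^\eta)$. Since $C$ is the supremum of these minorants,

$$H(x)=\inf_{a\in\mathcal A}\,c\sum_ix_i\log\frac{x_i}{a_i}.$$

By the Gibbs variational principle, $a\in\mathcal A$ if and only if $\sum_ia_ie^{u_i/c}\le1$ for every linear minorant $\langle u,x\rangle$ of the convex function $F(x^\eta)$. These constraints are linear in $a$, so $\mathcal A$ is convex. Relative entropy is jointly convex, so $H$ is convex.

*Step 4: coupling.* Both $H$ and $cR-H=C$ are generators. Theorem A.1 and Lemmas A.3 and A.4 give $V_T^{\mathcal D}(H)\le\frac{cn}2(1+\log T)$. Combining this with (5), (7) and Claim A.1(d),

$$V_T^{\mathcal D}(F)\le\frac{129}2\,n(1+\log T)V+32V+2n(32\log_2T+1)V\le160\,n\,(1+\log T)\,V.\qquad\square$$
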